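# The Hardness of Learning Sparse Bayesian Networks When Every Variable Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network in which each variable has few parents can be learned from polynomially many samples. When its graph is unknown, however, the general algorithms take exponential time. Existing NP-hardness results concern the search for a good graph. They leave open whether an efficient learner could output *some other model* that generates nearly the same distribution.

In this paper, we show that it cannot, unless a standard lattice problem can be approximated within a polynomial factor in the worst case. The result holds for fully observed binary networks with two parents per node, even when the learner is given the undirected skeleton and that skeleton has degree three. No efficient learner achieves total variation error below $1-1/\mathrm{poly}(n)$ on $n$ variables. We also prove hardness for networks with three parents per node and conditional probabilities bounded away from 0 and 1, when an $n^{-\Omega(1)}$ fraction of the samples is corrupted. This gives a negative answer to the question of Cheng, Diakonikolas, Kane and Stewart on robust learning with an unknown graph.

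## 1 Introduction

Can a sparse Bayesian network be learned in polynomial time if we see all of its variables but not its graph? We study this as a question of distribution learning. The learner receives samples and must produce a generator whose output is close to the unknown distribution in total variation distance. The generator may be a Bayesian network, a mixture, an autoregressive model, or any other efficient sampling procedure.

The statistical side of the problem is well understood. For constant in-degree, polynomially many samples suffice, but the general algorithm takes exponential time [7]. Efficient algorithms exist when the graph is given [14], when it is a tree [6, 13], and when a tree or chordal skeleton is given [5, 12]. Cheng et al. [8] showed that a network with a given graph and balanced parameters can be learned efficiently even from corrupted samples. They posed the case of an unknown graph as an open problem.

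Two kinds of computational lower bounds are known. Finding a best-scoring or smallest network is NP-hard [4, 10, 11, 15], but a learner may avoid this task by using a larger model. The output distribution of a cryptographic circuit is hard to learn with any model [18], but this relies on the internal wires being hidden. If the circuit is viewed as a fully observed Bayesian network, every sample displays every wire, including the secret key.

***Contributions.*** We close this gap under a worst-case lattice assumption. We prove that **networks of in-degree two cannot be learned efficiently, whatever generator the learner outputs**. The samples are uncorrupted and the skeleton is given. Since networks of in-degree one are efficiently learnable, the in-degree is optimal. To our knowledge, this is the first such lower bound for fully observed networks of constant in-degree.

We then prove that **balanced networks of in-degree three cannot be learned efficiently from slightly corrupted samples**. These networks satisfy the assumptions under which [8, 9] obtain dimension-independent error for a known graph.

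The main idea is to **store a secret key in the directions of the edges**. We surround a lattice signing algorithm with the values it would have computed under other keys. All of these values can be computed from the signature alone. The key determines only the order in which they are generated.

## 2 Bayesian Networks

Let $G$ be a directed acyclic graph on $n$ nodes. A distribution $P$ on $n$ binary variables is a **Bayesian network** on $G$ if

$$P(x)=\prod_{i=1}^n P\big(x_i\mid x_{\mathrm{Pa}(i)}\big),$$

where $\mathrm{Pa}(i)$ is the set of parents of $i$. As usual, a conditional probability table may ignore a parent.

The **in-degree** of the network is $\max_i|\mathrm{Pa}(i)|$. Its **skeleton** is the undirected graph underlying $G$. It is **$\alpha$-balanced** if every table entry lies in $[\alpha,1-\alpha]$. In an $\alpha$-balanced network of in-degree $d$, every parent configuration has probability at least $\alpha^d$.

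## 3 Problem Statement

A **generator** is a Boolean circuit fed with uniform random bits. We identify it with its output distribution. A **learner** requests independent samples from an unknown network $P$ and outputs a generator $Q$. It is *efficient* if its sample size and running time are polynomial in $n$.

We measure success by the **overlap**

$$\mathbb E\,[\,1-d_{\mathrm{TV}}(P,Q)\,].$$

For example, a learner that achieves error $0.99$ with probability $0.01$ has overlap at least $10^{-4}$.

The samples are **$\varepsilon$-corrupted** if an adversary first inspects them and replaces up to an $\varepsilon$ fraction by arbitrary points. As in [8], the adversary knows $P$ and is computationally unbounded. An overlap guarantee must then hold against every adversary.

### 3.1 A Signature Test for Learned Models

Each sample from our networks contains a random tag and a signature on it. A good generator must produce signatures on tags outside its training set. We now define these signatures, using the trapdoors of [2, 21] and a variant of the sampler of [20].

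Fix a security parameter $\lambda$ and positive integers $t,b,k\le\lambda$. Put

$$q=2^k,\qquad B=2^b,\qquad \ell=\lambda k,\qquad K=3\ell,$$

and assume $B+K\le q$. Let $\Gamma=I_\lambda\otimes(1,2,\dots,2^{k-1})$. The map $c\mapsto\Gamma c$ is a bijection from $\{0,1\}^\ell$ to $\mathbb Z_q^\lambda$. We write $\mathrm{bin}$ for its inverse and apply it to matrices column by column.

Pad a tag $z\in\{0,1\}^t$ with zeros and regard it as an element of $\mathbb F_{2^\lambda}$. Let $H_z$ be the $0/1$ matrix of multiplication by this element. For $z\ne z'$, the matrix $H_z-H_{z'}$ has odd determinant, so it is invertible modulo $q$.

A **public key** consists of independent uniform

$$A\in\mathbb Z_q^{\lambda\times K},\qquad F,F'\in\mathbb Z_q^{\lambda\times\ell},\qquad u\in\mathbb Z_q^\lambda .$$

Let $C$ be the $\ell\times\ell$ carry matrix. On each of the $\lambda$ blocks of $k$ coordinates, it acts by $(Cg)_i=2g_i-g_{i-1}$ for $0\le i<k$, with $g_{-1}=0$. Define

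$$F_z=F'+H_z\Gamma,\qquad M=[\,\mathrm{bin}(A)\mid -C\,],\qquad U=\mathrm{bin}(\Gamma-F).$$

The matrix $M$ is $\ell\times4\ell$, and its entries have absolute value at most 2. A telescoping sum gives $\Gamma C\equiv0$, so $\Gamma M\equiv[A\mid0]\pmod q$.

Consider a tuple $(z,c,c',X)$, where $z$ is a tag, $c,c'\in\{0,1\}^\ell$, and $X\in\{0,\dots,B+K-1\}^{4\ell\times\ell}$. The tuple is **valid** if

$$\Gamma MX\mathbf 1+Fc+F_zc'\equiv u\pmod q, \tag{1}$$

where $\mathbf 1$ is the all-ones vector.

A **witness** is a matrix $W\in\{0,\dots,K\}^{4\ell\times\ell}$ with $MW=U$ over the integers. Almost every public key has one (Appendix C). A witness defines a distribution $\mathcal T_W$ on tuples. Draw $z$, $c'$ and $R\in\{0,\dots,B-1\}^{4\ell\times\ell}$ uniformly, and set

$$c=\mathrm{bin}\big(u-F_zc'-\Gamma MR\mathbf 1\big),\qquad X=R+W\,\mathrm{diag}(c). \tag{2}$$

Since $\Gamma MW\equiv\Gamma-F$, the result is valid.

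In the **forging experiment**, we draw a public key and take its lexicographically first witness $W$. A forger receives the public key and $N$ independent tuples from $\mathcal T_W$. It wins if it outputs a valid tuple whose tag is not among their tags. If there is no witness, it loses.

## 4 Theoretical Analysis - Bounds on Efficient Learning

The shortest independent vectors problem (SIVP) asks for $\lambda$ linearly independent vectors in a given $\lambda$-dimensional lattice, with the longest as short as possible. Both results rest on the following standard assumption.

- **Assumption L.** No randomized polynomial-time algorithm approximates SIVP within a polynomial factor on all lattices.

**Theorem 1.** *Under Assumption L, no efficient learner has overlap at least $1/\mathrm{poly}(n)$, for all large $n$, on all binary Bayesian networks of in-degree at most two. This holds even if all table entries lie in $\{0,\tfrac12,1\}$, the skeleton has degree at most three, and the learner is given the skeleton.*

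**Theorem 2.** *There is an absolute constant $\nu>0$ with the following property. Under Assumption L, no efficient learner that receives $n^{-\nu}$-corrupted samples has overlap at least $n^{-\nu}$, for all large $n$, on all $\tfrac1{200}$-balanced binary Bayesian networks of in-degree at most three.*

*Proof sketch.* Complete proofs are in Appendices B–F.

The sampler (2) cannot be used directly as a network, because $R$ and $X$ together reveal $W$. We instead include the whole list

$$X_{ij},\quad X_{ij}-c_j,\quad\dots,\quad X_{ij}-Kc_j .$$

The entry in position $W_{ij}$, counting from zero, is the random source $R_{ij}$. We include a similar list for every partial sum in the product $MR$. The final sums sit in the positions given by $MW=U$. These positions are public, so the computation of $c$ can be displayed in full.

The resulting record is a public function of the signature. It is also the complete trace of a circuit. This circuit draws one entry of each source list, computes $c$, and fills in the remaining entries afterwards. The circuits for different witnesses are orientations of one undirected graph. A good generator for the records would win the forging experiment, which contradicts Assumption L.

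For Theorem 2, all gates must be noisy, and noise can reveal which gate produced a value. We represent each value by many weakly correlated bits. Every gate that could have produced such a bit is attached to it through an averaging tree. We show that an unused tree can be generated after the bit, with almost the same conditional law as if it had been used. The adversary removes the small remaining discrepancy. ∎

### 4.1 Insights from the Bounds

The theorems answer several natural questions.

- *How sparse must a network be for efficient learning?* In-degree one suffices [6, 13]. In-degree two does not.
- *Is it enough to recover the skeleton?* No. With the directed graph, learning reduces to counting [14]. With only the skeleton, it is hard.
- *Does a more expressive model help?* No efficiently sampled model does. In particular, the learner gains nothing by using more parents, as long as its tables have polynomial size.
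- *Can robust learning dispense with the graph?* For the networks of Theorem 2, a known graph permits error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in polynomial time [8, 9]. With an unknown graph, even error $0.99$ is out of reach, for every constant $\varepsilon>0$.

The theorems do not cover hypotheses that can evaluate probabilities but cannot be sampled. They also leave open the case of balanced networks with no corruption at all.

## 5 Related Work

Chickering [10] proved that score-based structure learning is NP-hard, and Chickering et al. [11] treated the large-sample limit. Dasgupta [15] proved hardness of finding a maximum-likelihood polytree. Bhattacharyya et al. [4] proved hardness of finding a network with few parameters when one is promised to exist. All of these results restrict the learner's output. Our results allow any generator.

Choo et al. [12] learn bounded-degree polytrees from their skeleton, and Bhattacharyya et al. [5] handle chordal skeletons. Theorem 1 shows that these results cannot extend to all skeletons of degree three. Abbeel et al. [1] learn bounded-degree factor graphs under a positivity condition. Their output need not be efficiently samplable.

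Kearns et al. [18] introduced learning with generators and evaluators and proved cryptographic lower bounds for circuits with hidden wires. Dwork et al. [16] used signatures to show that private synthetic data is hard to generate. Ullman and Vadhan [23] combined signatures with local consistency checks. We use signatures for a similar purpose. Our additional requirement is that the entire record, including the signer's randomness, be *generated* by local rules.

The signature construction adapts known techniques: the tag argument of Agrawal et al. [2], the trapdoors of Micciancio and Peikert [21], and the sampler of Lyubashevsky and Wichs [20]. Lists of values with a common offset also appear in free-XOR garbling [19]. The noisy formulas in Appendix F follow von Neumann [24]. The new steps are hiding the trapdoor in an orientation and preserving this hiding under constant noise.

## 6 Summary

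Observing every variable does not make a sparse Bayesian network easy to learn, because the directions of its edges can hold a signing key. Under a worst-case lattice assumption, this rules out efficient learning at in-degree two. It also rules out efficient robust learning of balanced networks at in-degree three.

---

## Appendix A. Table of Notations

| Symbol | Description |
|---|---|
| $n,\ N$ | Numbers of variables and of samples |
| $P,\ Q$ | Unknown network and learned generator |
| $\lambda,\ q,\ B,\ t$ | Security parameter, modulus, mask range, tag length |
| $\ell,\ K$ | $\lambda\log_2q$ and $3\ell$ |
| $(A,F,F',u)$ | Public key |
| $M,\ U,\ W$ | Public matrices and a witness, with $MW=U$ |
| $\tau=(z,c,c',X)$ | Tag and signature |
| $\sigma,\ s$ | Assignment and size of a rule system |
| $\xi$ | Error of the encoding into a network |

## Appendix B. Derivation of the Main Theorems

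A **rule system** consists of Boolean registers and rules. A rule has a *head* register, a *body* of at most two registers, and a Boolean function of the body. Several rules may have the same head. The *size* of the system is its total number of registers and rules. An assignment is **consistent** if the function of every rule equals the value of its head.

A **schedule** orders the registers and specifies how each is filled. The options are a fair coin, the constant 0, or a rule with that head whose body comes earlier. A schedule is **sound** if the assignment it produces is always consistent.

The following lemmas are proved in Appendices C, D, E and F, respectively.

**Lemma 1.** *A public key has a witness with probability at least $1-\ell2^{-\ell}$. Moreover, suppose Assumption L holds, and let $N=\lambda^i$ and $p=\lambda^{-j}$ for fixed positive integers $i,j$. There is a choice of $t,b,k=O(\log\lambda)$, with $N2^{-t}\le p$, for which no polynomial-time forger wins with probability at least $p$ for all large $\lambda$.*

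**Lemma 2.** *From a public key one can construct a rule system and a map $\tau\mapsto\sigma(\tau)$ from valid tuples to consistent assignments. Designated registers of $\sigma(\tau)$ contain $\tau$. For every witness $W$, some schedule produces $\sigma(\tau)$ with $\tau\sim\mathcal T_W$. The size and the computation times are bounded by a fixed polynomial in $\lambda$, for all $t,b,k\le\lambda$.*

**Lemma 3.** *From a rule system of size $s$ one can construct, in polynomial time, an undirected graph of degree at most three and maps $\mathrm{Enc},\mathrm{Dec}$ with $\mathrm{Dec}(\mathrm{Enc}(\sigma))=\sigma$. Both maps run in polynomial time. If $\sigma$ is produced by a sound schedule, then $\mathrm{Enc}(\sigma)$ is a Bayesian network with this skeleton, in-degree at most two, and table entries in $\{0,\tfrac12,1\}$.*

**Lemma 4.** *From a rule system of size $s$ and a number $\xi\in(0,1)$ one can construct a randomized map $\mathrm{Enc}$ and a map $\mathrm{Dec}$, with output length and expected running time $\mathrm{poly}(s/\xi)$. For every $\sigma$, we have $\mathrm{Dec}(\mathrm{Enc}(\sigma))=\sigma$ with probability at least $1-\xi$. If $\sigma$ is produced by a schedule, then the law of $\mathrm{Enc}(\sigma)$ is within total variation distance $\xi$ of a $\tfrac1{200}$-balanced network of in-degree at most three.*

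In Lemmas 3 and 4, the maps do not depend on the schedule.

**Proof of Theorems 1 and 2.** For Theorem 1, combine Lemmas 2 and 3 and put $\xi=0$. For Theorem 2, combine Lemmas 2 and 4 with $\xi=\lambda^{-3}$. In either case, pad the records with isolated fair coins to length $n=\lambda^{C_0}$. Here $C_0$ is an absolute constant, independent of $t,b,k$. Put $\nu=1/C_0$.

Suppose a learner contradicts one of the theorems. Choose $N=\lambda^i$ at least its sample size. Choose $p=\lambda^{-j}$ so that its promised overlap is at least $\lambda p$, taking $j=2$ for Theorem 2. Now fix $t,b,k$ by Lemma 1.

The forger converts each given tuple $\tau$ into $\mathrm{Enc}(\sigma(\tau))$. It runs the learner on as many of these records as the learner requests, and supplies the skeleton in the case of Theorem 1. It then draws one sample from the resulting generator $Q$ and decodes a tuple. None of this requires a witness.

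Fix a public key with a witness, and let $D$ be the law of one record. The schedule of Lemma 2 is sound, since its outputs are of the form $\sigma(\tau)$. Hence there is a network $P$ in the relevant class with $d_{\mathrm{TV}}(P,D)\le\xi$. We claim that the generator obtained by the forger satisfies

$$\mathbb E[1-d_{\mathrm{TV}}(P,Q)]\ge(\lambda-1)p. \tag{3}$$

For Theorem 1, this holds because $D=P$.

For Theorem 2, couple each sample from $P$, independently, with a sample from $D$ that differs with probability at most $\xi$. Consider the adversary that substitutes the coupled samples whenever at most a fraction $n^{-\nu}=1/\lambda$ of them differ. By Markov's inequality, it fails to substitute them with probability at most $\lambda\xi=p$. The learner's guarantee against this adversary gives (3).

Now fix the training tuples. Let $V$ be the set of records that decode to a valid tuple with a new tag. The tag of a fresh tuple is uniform, so $D(V)\ge1-\xi-N2^{-t}$. Therefore

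$$Q(V)\ge P(V)-d_{\mathrm{TV}}(P,Q)\ge 1-d_{\mathrm{TV}}(P,Q)-2\xi-p .$$

Since $\xi\le p$, the forger wins with probability at least $(1-\ell2^{-\ell})(\lambda-4)p$. This is at least $2p$ for large $\lambda$.

The forger runs in expected polynomial time. Stopping it after $1/p$ times this bound loses at most $p$ in success probability. This contradicts Lemma 1. ∎

## Appendix C. Hardness of Signing a New Tag

We use two published results.

**Leftover hash lemma [17].** If $f$ is drawn from a universal hash family from $\{0,1\}^K$ to a set of size $2^\ell$, and $x$ is uniform, then $(f,f(x))$ is within total variation distance $\frac12 2^{(\ell-K)/2}$ of $f$ paired with an independent uniform value.

**Worst-case hardness of SIS [3, 22].** In the short integer solution problem (SIS), one is given a uniform matrix in $\mathbb Z_q^{\lambda\times m}$. The task is to find a nonzero integer vector of Euclidean norm at most $\beta$ in its kernel modulo $q$. There is an increasing polynomial $p_0\ge1$ with the following property. Let $m,\beta,q$ be polynomially bounded in $\lambda$, with $q\ge\beta\,p_0(\lambda,m)$ not necessarily prime. A polynomial-time SIS algorithm with inverse-polynomial success probability yields a randomized polynomial-time approximation of SIVP within a polynomial factor.

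**Proof of Lemma 1.** The family $x\mapsto Ax$ on $\{0,1\}^K$ is universal, because a nonzero difference of two inputs has an entry $\pm1$. Let $S\in\{0,1\}^{K\times\ell}$ be uniform. Its columns are independent given $A$, and $K=3\ell$, so

$$d_{\mathrm{TV}}\big((A,AS),\ \text{uniform}\big)\le\ell2^{-\ell}. \tag{4}$$

*Existence of a witness.* The pair $(A,\Gamma-F)$ is uniform. By (4), with probability at least $1-\ell2^{-\ell}$ there is a binary $S$ with $AS\equiv\Gamma-F$.

Let $x$ be a column of $S$, and put $y=\mathrm{bin}(A)x\in\{0,\dots,K\}^\ell$. In each block define the carries $g_i=\lfloor(y_i+g_{i-1})/2\rfloor$, with $g_{-1}=0$. They lie in $\{0,\dots,K\}$. The vector $M\binom xg=y-Cg$ is binary, and its image under $\Gamma$ is $Ax$. It therefore equals $\mathrm{bin}(Ax)$. The columns $\binom xg$ form a witness.

*The SIS algorithm.* Suppose a forger wins with probability at least $p$. Given a uniform matrix $[A\mid F\mid u]$ with $m=4\ell+1$ columns, draw a uniform tag $z^*$ and a uniform $S'\in\{0,1\}^{K\times\ell}$. Set

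$$F'=-AS'-H_{z^*}\Gamma,\qquad\text{so that}\qquad F_z=(H_z-H_{z^*})\Gamma-AS' .$$

Let $W'$ be $S'$ with $\ell$ zero rows appended. Then $\Gamma MW'\equiv AS'$.

Draw $N$ uniform tags, and give up if any equals $z^*$. For each tag $z$, draw $c\in\{0,1\}^\ell$ and $R\in\{0,\dots,B-1\}^{4\ell\times\ell}$ uniformly, and set

$$c'=\mathrm{bin}\Big((H_z-H_{z^*})^{-1}\big(u-Fc-\Gamma MR\mathbf 1\big)\Big),\qquad X=R+W'\mathrm{diag}(c'). \tag{5}$$

Run the forger on the public key and these tuples.

Suppose it returns a valid tuple $(z^*,c,c',X)$. Let $x$ consist of the first $K$ entries of $X\mathbf 1$. Equation (1) becomes

$$A(x-S'c')+Fc-u\equiv0 .$$

Thus $(x-S'c',\,c,\,-1)$ is a nonzero SIS solution of norm at most $\ell(B+K)\sqrt m$.

*Accuracy of the simulation.* Fix the public key, $S'$, a witness $W$, and a tag $z\ne z^*$.

Substituting $X=R+W\mathrm{diag}(c)$ in (1) shows that (2) gives the unique valid $c$ for each $(c',R)$. Hence (2) is uniform on the valid tuples with tag $z$ for which $X-W\mathrm{diag}(c)$ has entries in $\{0,\dots,B-1\}$. In the same way, (5) is uniform on those for which $X-W'\mathrm{diag}(c')$ has entries in that range. Both sets have $2^\ell B^{4\ell^2}$ elements.

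A tuple from (2) lies in the second set whenever all entries of its $R$ lie in $\{1,\dots,B-1-K\}$. The distance between the two laws is therefore at most

$$\eta=\frac{4\ell^2(K+1)}B\le\frac{16\lambda^6}{B}.$$

*Success probability.* Add an independent uniform $z^*$ to the forging experiment. The forger wins with tag $z^*$ with probability at least $2^{-t}p$.

Next, generate $F'$ as the SIS algorithm does. By (4), this changes the probability by at most $\ell2^{-\ell}$.

Finally, replace (2) by (5) for all training tags other than $z^*$. This changes the probability by at most $N\eta$. Giving up when a training tag equals $z^*$ costs nothing, since the forger cannot then win with that tag. The SIS algorithm thus succeeds with probability at least

$$2^{-t}p-\ell2^{-\ell}-N\eta. \tag{6}$$

*Parameters.* Choose $t$, then $b$, then $k$, each as small as possible subject to

$$2^t\ge N/p,\qquad B\ge32\lambda^6N2^t/p,\qquad q\ge6\lambda^3B\,p_0(\lambda,5\lambda^2).$$

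All three are $O(\log\lambda)$. For large $\lambda$ we have $\ell\le\lambda^2$, $m\le5\lambda^2$ and $B+K\le2B\le q$. The solution has norm at most $\beta=6\lambda^3B$, and (6) is at least $2^{-t}p/4$. This is inverse polynomial, contradicting Assumption L. ∎

## Appendix D. Hiding the Witness in a Schedule

**Proof of Lemma 2.** We first describe the system in terms of words, which are groups of registers. Three words hold $z$, $c$ and $c'$. The others hold the following elements of $\mathbb Z_q$, each written with $k$ bits:

$$\Lambda_{i,j,v}=X_{ij}-vc_j\qquad(1\le i\le4\ell,\ \ 1\le j\le\ell,\ \ 0\le v\le K),$$

$$Y_{r,i,j,v}=\sum_{i'\le i}M_{ri'}X_{i'j}-vc_j\qquad(1\le r,j\le\ell,\ \ 0\le i\le4\ell,\ \ |v|\le8\ell K).$$

Since $B+K\le q$, the word $\Lambda_{i,j,0}$ contains the integer $X_{ij}$.

We include the following word rules whenever their indices are in range. The head is on the left, and arithmetic is modulo $q$.

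- **(a)** $Y_{r,0,j,0}=0$.
- **(b)** $Y_{r,i,j,\,v+M_{ri}v'}=Y_{r,i-1,j,v}+M_{ri}\Lambda_{i,j,v'}$.
- **(c)** $c=\mathrm{bin}(u-F_zc'-\Gamma y)$, where $y_r=\sum_jY_{r,4\ell,j,U_{rj}}$.
- **(d)** $\Lambda_{i,j,v'}=\Lambda_{i,j,v}+(v-v')c_j$ and $Y_{r,i,j,v'}=Y_{r,i,j,v}+(v-v')c_j$, for $v\ne v'$.

Rules (a), (b) and (d) hold by the definitions of the words. In (c) we have $y\equiv MX\mathbf 1-Uc$, so

$$\Gamma y\equiv\Gamma MX\mathbf 1+Fc-\Gamma c .$$

For a valid tuple, (1) gives $u-F_zc'-\Gamma y\equiv\Gamma c$. Hence (c) also holds.

Given a witness $W$, fill the words in the following order.

1. Fill $z$ and $c'$ with fair coins. Fill the low $b$ bits of each $\Lambda_{i,j,W_{ij}}$ with fair coins and its other bits with 0. Call its value $R_{ij}$.
2. Put $v(r,i,j)=\sum_{i'\le i}M_{ri'}W_{i'j}$, which has absolute value at most $8\ell K$. For increasing $i$, use (a) and (b) to compute $Y_{r,i,j,v(r,i,j)}=\sum_{i'\le i}M_{ri'}R_{i'j}$.
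3. Since $v(r,4\ell,j)=(MW)_{rj}=U_{rj}$, the body of (c) is now filled, with $y\equiv MR\mathbf 1$. Apply (c). It gives the vector $c$ of (2).
4. Use (d) to fill every remaining word from the filled word in its list.

Put $X=R+W\mathrm{diag}(c)$. Then $(z,c,c',X)\sim\mathcal T_W$. The words in steps 1–3 have their defining values for this tuple, and hence so do the words in step 4.

To obtain Boolean rules, implement each word rule by a polynomial-size circuit of fan-in two. Give every gate its own register and rule. For each output gate, add a rule copying it to the corresponding bit of the head word. In $\sigma(\tau)$, the new registers hold the values of their gates, so $\sigma(\tau)$ is consistent.

In the schedule, evaluate a circuit when its word rule is used. Evaluate the gates of all unused circuits at the end. Because $t,k\le\lambda$ and $\ell\le\lambda^2$, all sizes and running times are bounded by a fixed polynomial in $\lambda$. ∎

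## Appendix E. Networks of In-Degree Two

**Proof of Lemma 3.** For each register, create a path with one node for each occurrence of the register in a rule, and with at least one node. For each rule, create two adjacent nodes, a *gate* and a *port*. Join the gate to the path nodes of the body occurrences. Join the port to the path node of the head occurrence. The graph has $O(s)$ nodes and degree at most three.

The map $\mathrm{Enc}$ labels each path with the value of its register. It labels each gate and port with the value of the rule's head. The map $\mathrm{Dec}$ reads the first node of each path.

Given a sound schedule, orient the edges as follows.

- Direct body nodes to their gate, and each gate to its port.
- If a register is filled by a rule, direct that rule's port to its head node. Orient the register's path away from this node.
- If a register is filled by a coin or a constant, orient its path away from its first node.
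- For each unused rule, direct its head node to its port.

Path nodes have at most one parent. Gates and ports have at most two. To obtain a topological order, list the paths in schedule order, each starting from its root. Put the gate and port of each used rule just before the path they fill, and put unused gates and ports last.

The root of a path filled by a coin or constant has that distribution. Other path nodes copy their parent. A gate computes its rule's function, and a port copies its gate.

The paths then carry the assignment $\sigma$ produced by the schedule. Since $\sigma$ is consistent, every gate and port carries the value of its head, whether or not its rule was used. The network therefore generates exactly $\mathrm{Enc}(\sigma)$. ∎

## Appendix F. Balanced Networks

This appendix proves Lemma 4. We represent bits by signs $\pm1$. Let $h$ be the least integer with $2^h\ge C_1s^2/\xi^3$, where $C_1$ is a large absolute constant. Put

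$$\mu=0.98,\qquad a=4^{-h},\qquad\delta=\mu8^{-h}.$$

Let $L$ be the least odd integer that is at least $2\delta^{-2}\ln(4s/\xi)$. Then $L=\mathrm{poly}(s/\xi)$, and

$$sL\delta^22^{-h}=O(\xi^2/C_1). \tag{7}$$

### F.1 Weak copies and predictors

Given $\sigma$, draw independent signs $w_{r,1},\dots,w_{r,L}$ of mean $\delta\sigma_r$ for each register $r$. We call them the *copies* of $r$. The decoder takes the majority of each register's copies. By Hoeffding's inequality, all majorities are correct except with probability $se^{-L\delta^2/2}\le\xi/4$.

Each copy $w_{r,i}$ has the following **predictors**. Each is a function $\phi(w)\in[-1,1]$.

- The function $\tanh\big(\operatorname{artanh}(\delta)\sum_{i'<i}w_{r,i'}\big)$.
- The constant sign that represents 0.
- For each rule with head $r$, its function applied to the majorities of its body registers.

There are at most $2sL$ pairs of a copy and a predictor. A schedule selects one predictor for each copy, according to whether its register is filled by a coin, a constant, or a rule. Order the copies by the schedule and then by $i$. Each selected predictor reads only earlier copies.

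Let $D_0$ be the law of $w$ when $\sigma$ is produced by the schedule. Let $D_1$ be the law obtained by drawing the copies in order, each with mean $\delta\phi(w)$ for its selected predictor.

By Bayes' rule, the first predictor is the posterior mean of a fair sign given its earlier copies. Under $D_1$, the copies of a coin register can therefore be generated by drawing a hidden fair sign and then independent copies of it. With this description, $D_0$ and $D_1$ can be coupled to agree unless some majority is wrong. Thus

$$d_{\mathrm{TV}}(D_0,D_1)\le\xi/4. \tag{8}$$

### F.2 Writers

For each pair of a copy and a predictor $\phi$, we build a noisy circuit, called its **writer**. It reads the copies on which $\phi$ depends. Throughout this subsection, $w$ is fixed.

For $1\le j\le2^h$, let $f_j=1$ if $\phi\ge-1+j2^{1-h}$, and let $f_j=-1$ otherwise. The average of the $f_j$ is within $2^{1-h}$ of $\phi$.

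Each $f_j$ is an efficiently computable function of at most two sums of at most $L$ signs. It has a fan-in-two formula of depth $O(\log L)$, constructible in polynomial time. Indeed, one computes the sums by carry-save addition and then looks up their $O(\log L)$ bits in a table.

Put $\theta=2/(3-\mu^2)$ and $\gamma=(1-\theta)/2$. Then $1/200<\gamma<1/100$. A *noisy gate* flips its output independently with probability $\gamma$.

We simulate a formula recursively. Apply a noisy version of its top gate to simulations of its subformulas. Make three independent replicas of this construction, and take their noisy majority. If each subformula errs with probability at most $0.02$, then each replica errs with probability at most $0.05$. The result errs with probability at most $3(0.05)^2+0.01<0.02$. The simulation has size $\mathrm{poly}(L)$.

Add $h$ further levels, each taking the noisy majority of three independent replicas of the previous level. A level transforms the correlation $y$ with the correct answer by

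$$y\mapsto\theta(3y-y^3)/2 .$$

On $[0.96,1]$, this map has derivative in $[0,1/2]$ and fixes $\mu$. We obtain independent signs $T_j$, for $1\le j\le 2^h$, with $|\mathbb ET_j-\mu f_j|\le2^{-h}$.

Place these signs at the leaves of a complete binary tree of height $h$, with root $o$. Generate the internal nodes from the leaves upward. A node $v$ with children $v0,v1$ holds a sign $T_v$ of conditional mean

$$m_v=(T_{v0}+T_{v1})/4 .$$

Write $\zeta_v=T_v-m_v$, and let $d(v)$ be the depth of $v$. Repeated substitution gives

$$T_o=\sum_{v\text{ internal}}4^{-d(v)}\zeta_v+4^{-h}\sum_jT_j. \tag{9}$$

Let $\pi(\cdot\mid w)$ be the law of all the writer's variables, and put $\bar T(w)=\mathbb E_\pi T_o$. The $\zeta_v$ have mean zero, so (9) yields

$$|a\bar T(w)-\delta\phi(w)|\le3\cdot8^{-h}2^{-h}\le4\delta2^{-h}. \tag{10}$$

### F.3 The encoder and the network

For a writer belonging to the copy $w_e$, define

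$$\rho=\frac{1+aw_eT_o}{1+aw_e\bar T(w)},\qquad\tilde\rho=\prod_{v\text{ internal}}\big(1+aw_e4^{-d(v)}\zeta_v\big).$$

The **encoder** draws the copies from $\sigma$. It then draws every writer independently from $\pi\rho$, and outputs all copies and all writer variables. To sample $\pi\rho$, it draws from $\pi$ and accepts with probability $(1+aw_eT_o)/2$, repeating until acceptance. The output length and expected time are $\mathrm{poly}(s/\xi)$, and no schedule is used. When $\sigma$ is produced by a schedule, the output law is

$$D=D_0(w)\prod_{\text{all writers}}\pi\rho. \tag{11}$$

The **network** $P$ uses the schedule. For each copy $w_e$ in order, it generates the selected writer from $\pi$, and then draws $w_e$ with mean $aT_o$.

After all copies have been drawn, it generates the unselected writers. Their noisy gates are unchanged. Each internal tree node now has the additional parent $w_e$ and the conditional law

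$$\frac{1+m_vT_v}{2}\,\big(1+aw_e4^{-d(v)}\zeta_v\big).$$

These probabilities sum to one because $\zeta_v$ has mean zero under the first factor. They are at least $\frac14(1-\frac32a)>\frac18$. Each unselected writer thus has law $\pi\tilde\rho$.

Every node has at most three parents. Every table entry lies in $[\frac1{200},\frac{199}{200}]$.

The marginal law of the copies under $P$ is $D_2(w)=\prod_e\frac12\big(1+aw_e\bar T_e(w)\big)$, where $\bar T_e$ belongs to the selected writer of $e$. By the definition of $\rho$,

$$P=D_2(w)\prod_{\text{selected}}\pi\rho\prod_{\text{unselected}}\pi\tilde\rho. \tag{12}$$

### F.4 Distance between the two laws

We first compare the laws of the copies. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, and (10) give

$$\mathrm{KL}(D_2\,\|\,D_1)\le sL\,\frac{(4\delta2^{-h})^2}{1-\delta^2}=O(sL\delta^22^{-h}). \tag{13}$$

Next fix $w$ and an unselected writer. Put $\Sigma=\sum_v4^{-d(v)}\zeta_v$, with the sum over internal nodes. Since $|\zeta_v|\le3/2$, we have $\sum_v4^{-d(v)}|\zeta_v|\le3$. Using $a\le1/4$, we get

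$$|\tilde\rho-1-aw_e\Sigma|\le e^{3a}-1-3a\le9a^2,$$

$$|\rho-1-aw_e(T_o-\bar T)|\le\frac{2a^2}{1-a}\le3a^2 .$$

By (9),

$$T_o-\bar T-\Sigma=4^{-h}\sum_j(T_j-\mathbb ET_j).$$

The leaves are independent under $\pi$, so the second moment of this quantity is at most $8^{-h}$. Also $\rho\ge1/2$. Therefore

$$\mathrm{KL}(\pi\tilde\rho\,\|\,\pi\rho)\le\mathbb E_\pi\frac{(\tilde\rho-\rho)^2}{\rho}\le4a^28^{-h}+576a^4=O(\delta^22^{-h}). \tag{14}$$

There are at most $2sL$ writers. By (11), (12) and (14), the KL divergence between $P(\cdot\mid w)$ and $D(\cdot\mid w)$ is $O(sL\delta^22^{-h})$ for every $w$.

Choose $C_1$ large enough. By (7), (13) and Pinsker's inequality, both $d_{\mathrm{TV}}(D_2,D_1)$ and the total variation distance between these conditional laws are at most $\xi/4$. Together with (8), this gives $d_{\mathrm{TV}}(P,D)\le3\xi/4$, which proves Lemma 4. ∎

## References

[1] P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 2006.

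[2] S. Agrawal, D. Boneh, and X. Boyen. Efficient lattice (H)IBE in the standard model. *EUROCRYPT*, 2010.

[3] M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.

[4] A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. *AAAI*, 2025.

[5] A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

[6] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

[7] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.

[8] Y. Cheng, I. Diakonikolas, D. M. Kane, and A. Stewart. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018.

[9] Y. Cheng and H. Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. *ICLR*, 2021.

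[10] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.

[11] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.

[12] D. Choo, J. Q. Yang, A. Bhattacharyya, and C. L. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024.

[13] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.

[14] S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 1997.

[15] S. Dasgupta. Learning polytrees. *UAI*, 1999.

[16] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: efficient algorithms and hardness results. *STOC*, 2009.

[17] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

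[18] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[19] V. Kolesnikov and T. Schneider. Improved garbled circuit: free XOR gates and applications. *ICALP*, 2008.

[20] V. Lyubashevsky and D. Wichs. Simple lattice trapdoor sampling from a broad class of distributions. *PKC*, 2015.

[21] D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[22] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

[23] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

[24] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
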